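# Computing Sum of Sources over a Classical-Quantum MAC Beyond Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the finite-field sum of two classical sources at the output of a classical-quantum multiple access channel. Using coset codes whose codewords depend on the sources, we derive single-letter sufficient conditions that contain those of Atif, Padakandla and Pradhan. On certain channels made of two parallel links, and without shared entanglement, these conditions outperform every scheme that separates source and channel coding. For an explicit family of sources with parameter $\ell\ge30$, the infimum of the total link capacity that permits recovery exceeds the entropy of the sum by exactly $\lceil\log_2(5\ell^3)\rceil$ bits, and our conditions reach this infimum. Under separation the excess is $\ell-O(\log\ell)$ bits. With the stronger link suitably fixed, separation needs asymptotically at least twice the capacity on the weaker link, although the saving is a small fraction of the total. For a family of functions other than the sum, the saving in channel uses is an unbounded factor.

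## I. Introduction

The theorem of Holevo, Schumacher and Westmoreland [3], [4] converts a classical-quantum (CQ) channel into a noiseless bit pipe, and Winter [5] did the same for the CQ multiple access channel (CQ-MAC). For transmitting messages, nothing is lost in this conversion. We examine whether something is lost when the receiver wants a function of correlated data.

Two senders observe sources $S_1,S_2$ with values in a finite field, and each controls one input of a CQ-MAC. The receiver must recover $Z=S_1\oplus S_2$ with vanishing block error probability. For which sources and channels is this possible?

Atif, Padakandla and Pradhan [1] obtained a sufficient condition by following a Körner–Marton source code [6] with a nested coset code that delivers the sum of two indices, extending the classical results [8], [9]. Sohail, Atif, Pradhan and Padakandla [2] added individually decoded layers in the manner of Ahlswede and Han [7]. Theirs is the most general condition for this problem that we know of. Both schemes are *separated*: they compress the sources to indices and then protect the indices. The best source code is unknown, and multi-letter constructions continue to improve on the standard ones [10]. We therefore compare our conditions with all source codes at once.

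Our first result, Theorem 1, is a joint source-channel condition for an arbitrary CQ-MAC. It contains the main theorem of [1] and, apart from boundary cases, the condition of [2] for sums over the source field. On a general channel, joint coding can gain by correlating the inputs, which is a classical effect [11], [12]. We exclude that effect by testing the condition on two parallel links. If the links are classical, separation is optimal, because each link can be simulated by a bit pipe of any rate above its capacity [14].

Our main result, Theorem 2, shows that separation is not optimal for CQ links. For a family of sources indexed by $\ell\ge30$, the infimum of the total capacity needed is

$$
H(Z)+\lceil\log(5\ell^3)\rceil\quad\text{over parallel CQ links},\qquad H(Z)+\ell-O(\log\ell)\quad\text{under separation}.
$$

For these sources, one specified first link and an arbitrary second link, the condition of Theorem 1 is also necessary, except possibly at the threshold. The alphabets in this family are very large, but a strict gain already occurs with a two-qubit link (Example 1). We do not claim that Theorem 1 is tight in general.

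We use several earlier ideas. The code is a coset version of hybrid coding [13], analyzed by the method of Yassaee, Aref and Gohari [15]. Our converse begins with the argument of Nair and Wang [19] for the classical modulo-sum problem. That argument leads to a difference of two mutual informations. Beigi and Gohari [20] showed, using Kochen–Specker sets, that a quantum auxiliary system can increase such a difference. Our sources adapt the hidden matching problem [21], [22], whose classical analysis in [22] also uses hypercontractivity. Quantum savings were known for single instances [21]–[23], for zero-error computation with side information [24], and for sums with entangled senders [25], [26]. The saving here is for a sum, in the vanishing-error regime, with no shared entanglement.

Sec. II states the problem and Sec. III illustrates the idea. Sec. IV proves the coding theorem. Sec. V treats parallel links and Sec. VI treats other functions.

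## II. Preliminaries and Problem Statement

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Alphabets are finite and Hilbert spaces are finite-dimensional. We write $H$ and $I$ for von Neumann entropy and mutual information. For nonnegative numbers, $a\prec b$ means that $a<b$ or $a=0$. Two random variables are *equivalent* if each determines the other.

A CQ-MAC is a family $(\rho_{x_1x_2})$ of states of a system $Y$. The source pairs are IID with PMF $\mathbb W_{S_1S_2}$ on $\mathbb F_q^2$. A code of block length $n$ consists of maps $S_j^n\mapsto X_j^n$, $j\in[2]$, and a POVM on $Y^n$. The sum is *reconstructible* if some sequence of codes outputs $Z^n$ with error probability tending to zero. Shared or private randomness does not change this notion, since a good realization can be fixed. The same definition applies to any function of the sources.

Theorem 2 of [1] states that the sum is reconstructible if

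$$
H(Z)<\min\{H(V_1),H(V_2)\}-H(V_1\oplus V_2|Y) \tag{1}
$$

for some PMF $p_{V_1X_1}p_{V_2X_2}$ with $V_j\in\mathbb F_q$.

A CQ-MAC is *parallel* if $\rho_{x_1x_2}=\sigma_{x_1}\otimes\tau_{x_2}$. We denote the outputs of the two links by $Y_1,Y_2$ and their Holevo capacities by $C_1,C_2$. Every code satisfies $I(S_j^n;Y_j^n)\le nC_j$. A code is *measure-first* if its decoder begins with a measurement on $Y_1^n$ alone, possibly collective, and then uses only the outcome and $Y_2^n$.

Let $\mathcal R_{\rm cl}$ be the closure of the set of rate pairs at which the sum can be recovered, with vanishing error, from two separately computed classical indices. We say that *separation succeeds* on a parallel CQ-MAC if $(C_1,C_2)\in\mathcal R_{\rm cl}$.

This notion covers [1] and [2], even when they are applied to blocks of letters. In those schemes, sender $j$ forms a private index of rate $r_j$ and a linear index of rate $r_3$. The channel code can deliver the private indices and the sum of the linear ones when all indices are independent and uniform. Given the other sender's indices, it conveys both indices of sender $j$. Hence $r_j+r_3\le C_j$.

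## III. The Central Idea

Suppose that $Z$ is equivalent to a pair $(F,B)$, where sender 2 knows $B$ and neither sender knows $F$. The natural source code has sender 2 describe $B$, and has both senders transmit Körner–Marton syndromes at rate $H(F|B)$. Thus $F$ is paid for twice.

Sender 2 could drop its syndrome if sender 1, without knowing $B$, sent something from which $F$ can be read once $B$ arrives. A classical message would have to fix the answers for all possible values of $B$ together. A quantum state needs to answer only the measurement that is performed.

A small instance comes from the Mermin–Peres square [27] of two-qubit observables,

$$
\begin{matrix}
\sigma_x\otimes I& I\otimes\sigma_x&\sigma_x\otimes\sigma_x\\
I\otimes\sigma_z&\sigma_z\otimes I&\sigma_z\otimes\sigma_z\\
\sigma_x\otimes\sigma_z&\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y .
\end{matrix}
$$

Call its rows and columns *lines*. The observables on a line $\lambda$ commute and have product $(-1)^{\epsilon_\lambda}I$, where $\epsilon_\lambda=1$ for the last column and $\epsilon_\lambda=0$ otherwise. Give cell $(i,j)$ the colour $i+j\bmod 3$, so that each line has one cell of each colour.

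Choose a line $\Lambda$ uniformly. Given $\Lambda$, choose independently a uniform string $U=(U_0,U_1,U_2)$ of parity $\epsilon_\Lambda$ and a uniform cell $B$ of $\Lambda$. Let $\kappa$ be the colour of $B$, and let $F=U_\kappa$. Form $U'$ by adding $F$ to coordinates $\kappa$ and $\kappa+1$ of $U$. With lines and cells written as bit strings, put

$$
S_1=(\Lambda,U,0),\qquad S_2=(\Lambda,U',B). \tag{2}
$$

Then $Z$ is equivalent to $(F,B)$, and $S_2$ is equivalent to $(\Lambda,B,U_{\kappa+2})$.

Sender 1 transmits the joint eigenvector of the observables on $\Lambda$ with eigenvalues $(-1)^{U_0},(-1)^{U_1},(-1)^{U_2}$, listed by colour. Sender 2 transmits $B$. The receiver measures the observable in cell $B$ and obtains $F$. The two links have capacities $2$ and $\log9$. Example 1 will show that $(2,\log9)\notin\mathcal R_{\rm cl}$.

With noise, such a state leaves some uncertainty about $Z$. We therefore need a coset code that removes only the uncertainty remaining given the unmeasured quantum output. We construct this code first, and then turn to the converse.

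## IV. Source-Dependent Coset Codes Recover the Sum over a CQ-MAC

**Definition 1.** A *test channel* consists of finite-valued variables $T,W_1,W_2$ and vectors $V_1,V_2\in\mathbb F_q^d$, for some $d$, with joint PMF

$$
\mathbb W_{S_1S_2}\,p_T\,p_{W_1V_1X_1|S_1T}\,p_{W_2V_2X_2|S_2T}
$$

and with $Y$ in state $\rho_{X_1X_2}$. Put $A_1=W_1$, $A_2=W_2$ and $A_3=(V_1\oplus V_2,Z)$. The test channel is *admissible* if there are $R_1,R_2,R_3\ge0$ such that, for $j\in[2]$,

$$
R_j\prec H(W_j|S_jT),\qquad R_3\prec H(V_j|S_jT),\qquad R_j+R_3\prec H(W_jV_j|S_jT), \tag{3}
$$

and, for every nonempty $J\subseteq[3]$,

$$
H(A_J|A_{J^c}YT)\prec\sum_{i\in J}R_i. \tag{4}
$$

**Theorem 1.** *The sum is reconstructible over a CQ-MAC if an admissible test channel exists. In particular, it is reconstructible if, for some $p_{V_1X_1|S_1}p_{V_2X_2|S_2}$,*

$$
H(Z,V_1\oplus V_2|Y)<\min\{H(V_1|S_1),H(V_2|S_2)\}. \tag{5}
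$$

*Proof.* Condition (5) is the case in which $T,W_1,W_2$ are constant and $R_1=R_2=0$. We prove the general statement.

*Distribution of the Random Code:* For $j\in[2]$, let $g_j$ be a uniformly random map from the values of $W_j^n$ to a set of size $N_j=\lceil2^{nR_j}\rceil$. Let $g_3$ be a uniformly random linear map from $\mathbb F_q^{(d+1)n}$ to a vector space of size $N_3=q^{\lceil nR_3/\log q\rceil}$. Let $K_j$ be uniform on the product of the codomains of $g_j$ and $g_3$, and let $T^n$ be IID. These objects are independent of each other and of the sources, and all terminals know them.

We also use a *reference experiment* with the same maps. There, all variables of Definition 1 are IID, and $K_j$ is defined as $(g_j(W_j^n),g_3(V_j^n,S_j^n))$.

*Encoding Rule:* Sender $j$ draws $(W_j^n,V_j^n,X_j^n)$ from its conditional law in the reference experiment given $(S_j^n,T^n,K_j)$, and transmits $X_j^n$. If the conditioning event has probability zero, it acts arbitrarily. Otherwise $(V_j^n,S_j^n)$ lies in a prescribed coset of $\ker g_3$.

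*Decoding POVM:* By linearity of $g_3$, the pair $(K_1,K_2)$ determines $g_i(A_i^n)$ for all three $i$. The receiver applies the POVM of Lemma 3 (Appendix A), with side information $(Y,T)$, and reads $Z^n$ from its estimate of $A_3^n$.

*Error Analysis:* By (4) and Lemma 3, the expected error in the reference experiment tends to zero. Given the maps, the sources, $T^n$ and $(K_1,K_2)$, the two experiments have the same law. Given only the maps, the sources and $T^n$, the variables $K_1,K_2$ are independent in both. It therefore suffices to show that the reference law of $K_j$ given $s=(s_j^n,t^n)$ is close to uniform on average.

Fix $\delta>0$. Let $p'$ be the restriction of the law of $(W_j^n,V_j^n)$ given $s$ to those $(w,v)$ that satisfy

$$
\begin{aligned}
p(w|s)&\le\gamma_W:=2^{-n(H(W_j|S_jT)-\delta)},\\
p(v|s)&\le\gamma_V:=2^{-n(H(V_j|S_jT)-\delta)},\\
p(w,v|s)&\le\gamma_{WV}:=2^{-n(H(W_jV_j|S_jT)-\delta)}.
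\end{aligned}
$$

By the law of large numbers, the mass $\mu(s)$ of $p'$ has mean tending to one. Two pairs $(w,v)$ and $(w',v')$ give the same $K_j$ with probability

$$
\frac{\big(1+(N_j-1)\mathbb 1_{w=w'}\big)\big(1+(N_3-1)\mathbb 1_{v=v'}\big)}{N_jN_3}.
$$

Let $p'_K$ be the image of $p'$ under the two maps, and let $\upsilon$ be the uniform PMF. The Cauchy–Schwarz inequality gives

$$
\begin{aligned}
\mathbb E\|p'_K-\mu(s)\upsilon\|_1^2&\le N_jN_3\,\mathbb E\|p'_K\|_2^2-\mu(s)^2\\
&\le(N_j-1)\gamma_W+(N_3-1)\gamma_V+(N_j-1)(N_3-1)\gamma_{WV}.
\end{aligned}
$$

For small $\delta$, (3) makes every term either zero or exponentially small. Removing the restriction adds at most $2(1-\mu(s))$ to the $\ell_1$ distance from $\upsilon$. The expected error of the actual code thus tends to zero, and we fix a good realization of all the randomness. ∎

**Remark 1.** If $(V_j,X_j)$ is independent of $S_j$, the left side of (5) is $H(Z)+H(V_1\oplus V_2|Y)$, and (5) becomes (1).

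The scheme of [2] has source auxiliaries $W_j'$, channel auxiliaries $W_j'',V_j$ that are independent of each other and of the source variables, and index rates $r_1,r_2,r_3$. Its source inequalities imply that

$$
\big(r_1+H(W_1'|S_1),\ r_2+H(W_2'|S_2),\ r_3\big)
$$

satisfies the non-strict form of (4) for $(W_1',W_2',Z)$. Its channel inequalities say the same of

$$
\big(H(W_1'')-r_1,\ H(W_2'')-r_2,\ \min_jH(V_j)-r_3\big)
$$

for $(W_1'',W_2'',V_1\oplus V_2)$. Adding the two triples gives the non-strict forms of (3) and (4) for $W_j=(W_j',W_j'')$. Time sharing is absorbed in $T$. If the channel rates exceed the source rates, all inequalities can be made strict.

We will use the following special case.

**Corollary 1.** *Consider a parallel CQ-MAC whose first link is the tensor product of two CQ channels. Feed the first of these with a function of $S_1$ and call its output $M$. Let the second have capacity $C_0\ge0$. If $B$ is a function of $S_2$ with*

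$$
H(Z|BM)\prec C_0,\qquad H(BZ|M)<C_2,
$$

*then an admissible test channel exists.*

*Proof.* Let $X_0,X_2$ be independent inputs that achieve $C_0,C_2$, independent of the sources, with outputs $Y_0,Y_2$. Label their values by distinct vectors. Take $W_1=V_1=X_0$, $W_2=(X_2,B)$, $V_2=X_2$ and

$$
R_1=H(X_0|Y_0)+\delta,\quad R_2=H(X_2|Y_2)+H(B|M)+\delta,\quad R_3=H(Z|BM)+\delta.
$$

Then $R_i>H(A_i|A_1\cdots A_{i-1}Y)$, so (4) follows from the chain rule. The right sides in (3) all equal $H(X_0)$ for $j=1$ and $H(X_2)$ for $j=2$. If $H(Z|BM)<C_0$, then (3) holds for small $\delta$. If $H(Z|BM)=0$, take instead $X_0$ constant and $R_1=R_3=0$. The left side of (4) then vanishes whenever $2\notin J$, and the remaining inequalities hold as before. ∎

## V. Decoding Sum over Parallel CQ Links

We begin with a necessary condition. A *description* of $S_1$ is a system $M$ whose state, given $(S_1,S_2)$, depends only on $S_1$. It is *classical* if it is a random variable.

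**Lemma 1.** *If the sum is reconstructible over a parallel CQ-MAC, then for every $\varepsilon>0$ some description $M$ of $S_1$ satisfies*

$$
C_2\ge H(Z)-I(Z;M)-\varepsilon, \tag{6}
$$

$$
C_1+C_2\ge H(Z)+H(S_1|S_2)-\big[I(Z;M)-I(S_2;M)\big]-\varepsilon. \tag{7}
$$

*If separation succeeds, or if the sum is reconstructible by measure-first codes, the same holds with a classical $M$.*

*Proof.* Let $M_j=Y_j^n$. For a measure-first code, let $M_1$ be the measurement outcome instead. Under separation, let $M_1,M_2$ be the indices of a source code and increase $C_1,C_2$ by an arbitrarily small amount.

Fano's inequality and data processing give $H(Z^n|M_1M_2)=o(n)$. Since $M_2$ can be prepared from $S_2^n$, also $H(S_1^n|M_1S_2^n)=o(n)$. Hence

$$
nC_1\ge I(S_1^nS_2^n;M_1)=I(S_2^n;M_1)+nH(S_1|S_2)-o(n), \tag{8}
$$

$$
nC_2\ge I(S_1^nS_2^n;M_2)\ge I(Z^nM_1;M_2)\ge H(Z^n|M_1)-o(n). \tag{9}
$$

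Put $O_i=(Z_1,\dots,Z_{i-1},S_{2,i+1},\dots,S_{2,n})$. This is independent of the $i$th source pair, and $(M_1,O_i)$ is a description of $S_{1i}$. Replacing the letters of $S_2^n$ by those of $Z^n$ one at a time gives

$$
I(Z^n;M_1)-I(S_2^n;M_1)=\sum_i\big[I(Z_i;M_1O_i)-I(S_{2i};M_1O_i)\big].
$$

The chain rule gives $I(Z^n;M_1)\le\sum_iI(Z_i;M_1O_i)$. Take $M=(i,M_1,O_i)$ with $i$ uniform on $[n]$ and $n$ large. Then (9) yields (6), and the sum of (8) and (9) yields (7). ∎

**Example 1.** The sources (2) have $H(Z)=1+\log9$ and $H(S_1|S_2)=1$. Suppose that $(2,\log9)\in\mathcal R_{\rm cl}$. For classical $M$, Carathéodory's theorem bounds the alphabet needed in Lemma 1, so by compactness we may take $\varepsilon=0$. We obtain $I(Z;M)\ge1$ and $I(S_2;M)\le I(Z;M)$.

The colour $\kappa$ is uniform and independent of $(\Lambda,U,M)$, and $F$ is independent of $(\Lambda,B)$. Therefore

$$
I(U_{\kappa+2};M|\Lambda B)=I(F;M|\Lambda B)\ge I(F;M|B).
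$$

It follows that $I(S_2;M)\ge I(Z;M)+I(\Lambda;M|B)$, so $I(\Lambda;M|B)=0$. Two lines through a common cell thus induce the same law of $M$. Every row meets every column, so $M$ is independent of $(\Lambda,B)$.

Now $I(Z;M)\ge1$ forces $F=\gamma(M,B)$ for some function $\gamma$. Fix a value $m$ of positive probability. It occurs with every line $\lambda$, and so $\sum_{b\in\lambda}\gamma(m,b)=\epsilon_\lambda \pmod 2$ for all six lines. Adding these equations counts each cell twice and gives $0=1$. Separation therefore fails on the channel of Sec. III.

We next construct sources for which the gap is large and the optimum can be found exactly.

**Definition 2.** For integers $k,\ell\ge1$, let $D=2^{k+\ell}$. Let $\Pi:i\mapsto(\alpha_i,\beta_i)$ be a uniformly random bijection from $[D]$ to $\mathbb F_2^k\times\mathbb F_2^\ell$. It defines two subspaces of $\mathbb F_2^D$:

$$
L=\big\{(y(\alpha_i))_{i\in[D]}:\ y\text{ is any map }\mathbb F_2^k\to\mathbb F_2\big\},\qquad E=\big\{(\langle e,\beta_i\rangle)_{i\in[D]}:\ e\in\mathbb F_2^\ell\big\}.
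$$

Given $\Pi$, let $U,G,F$ be independent and uniform on $\mathbb F_2^D$, $L$ and $E$, respectively. Write $B=(\Pi,U\oplus G\oplus F)$ as a bit string of fixed length. The *$(k,\ell)$-sources* are

$$
S_1=(U,0),\qquad S_2=(U\oplus F,B),
$$

viewed as elements of a field of characteristic two. The *phase link* is the CQ channel

$$
u\mapsto|\psi_u\rangle=D^{-1/2}\sum_{i\in[D]}(-1)^{u_i}|i\rangle,\qquad u\in\mathbb F_2^D.
$$

The phase link has capacity $k+\ell$, since its outputs include an orthonormal basis of $\mathbb C^D$. The sum $Z=(F,B)$ is equivalent to $(\Pi,U\oplus G,F)$, and $S_2$ is equivalent to $(\Pi,U\oplus F,G)$. Given $\Pi$, the vector $F$ is independent of $S_2$. Hence

$$
H(S_1|S_2)=\ell,\qquad H(Z)=H(B)+\ell. \tag{10}
$$

**Lemma 2.** *For the $(k,\ell)$-sources with $k\le\ell$, every description $M$ of $S_1$ satisfies*

$$
I(Z;M)-I(S_2;M)\le\ell-k.
$$

*If also $2^k\ge5\ell^3$ and $M$ is classical, then*

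$$
I(Z;M)-I(S_2;M)\le\log\big(36(\ell+1)\big).
$$

*Proof.* For a fixed subspace $Q$, write $U+Q$ for the coset containing $U$, and put

$$
\Delta(Q)=I(U;M)-I(U+Q;M)=\dim Q-H(U|U+Q,M).
$$

The bijection $\Pi$ is independent of $(U,M)$. Given $\Pi$, the vector $U\oplus G$ is a uniform representative of $U+L$, and $F$ is independent of $(U,G,M)$. Thus $I(Z;M)=I(U;M)-\mathbb E\Delta(L)$, where the expectation is over $\Pi$. The same argument applies to $S_2$ and $E$, so

$$
I(Z;M)-I(S_2;M)=\mathbb E\Delta(E)-\mathbb E\Delta(L). \tag{11}
$$

*Quantum descriptions:* The function $\Delta$ is nondecreasing, and $0\le\Delta(Q)\le\dim Q$. We have $\Delta(Q)=\dim Q-H(U|M)+H(U+Q|M)$. The cosets modulo $Q$ and $Q'$ together determine the coset modulo $Q\cap Q'$, and each determines the coset modulo $Q+Q'$. Strong subadditivity therefore gives

$$
\Delta(Q+Q')+\Delta(Q\cap Q')\le\Delta(Q)+\Delta(Q').
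$$

Let $c_1,\dots,c_{k+\ell}\in\mathbb F_2^D$ be the coordinate functions of $\Pi$. They are linearly independent and exchangeable. Put $a_j=\mathbb E\Delta(\operatorname{span}(c_1,\dots,c_j))$. Applying the last inequality to the spans of $c_1,\dots,c_j$ and $c_2,\dots,c_{j+1}$ shows that $a_j$ is concave in $j$, with $a_0=0$.

The last $\ell$ of these vectors span $E$, and the first $k$ lie in $L$. So (11) is at most $a_\ell-a_k\le(1-k/\ell)a_\ell\le\ell-k$.

*Classical descriptions:* For a PMF $P$ on $\mathbb F_2^D$, put

$$
\Delta_P(Q)=\dim Q-H_P(U|U+Q). \tag{12}
$$

Then $\Delta(Q)$ is the average of $\Delta_P(Q)$ over the posterior laws $P$ of $U$ given $M$. It suffices to bound $\mathbb E\Delta_P(E)-\mathbb E\Delta_P(L)$ for each $P$. Put $\phi=2^DP$, and define the level of $U$ by

$$
\nu=\min\big\{\ell,\max\{0,\lfloor\log\phi(U)\rfloor\}\big\}.
$$

Let $\phi_E(u)$ be the average of $\phi$ over $u+E$. Then $\Delta_P(E)=\mathbb E_P\log(\phi/\phi_E)$. We have $\phi_E\ge2^{-\ell}\phi$, and summing coset by coset gives $\mathbb E_P[1/\phi_E]\le1$. By Jensen's inequality,

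$$
\mathbb E_P\log\frac{\max\{1,2^{-\ell}\phi\}}{\phi_E}\le\log2=1.
$$

Since $\phi=\min\{\phi,2^\ell\}\max\{1,2^{-\ell}\phi\}$, it follows that

$$
\Delta_P(E)\le\mathbb E_P\log\min\{\phi,2^\ell\}+1\le\mathbb E_P\nu+2. \tag{13}
$$

Let $P_j$ be $P$ conditioned on $\nu=j$. Its support contains at most a fraction $2^{-j}$ of $\mathbb F_2^D$. Apply Lemma 4 (Appendix B) with $\theta=1/\ell$. Using $D\le4^\ell$, $2^k\ge5\ell^3$ and $j\le\ell$, we get

$$
\mathbb E\Delta_{P_j}(L)\ge-\log\Big(2\cdot2^{-j(1-2/\ell)}+(4^\ell+1)e^{-5\ell/2}\Big)\ge-\log\big(8\cdot2^{-j}+2^{-\ell}\big)\ge j-\log9.
$$

Conditioning on $\nu$ lowers $H_P(U|U+L)$ by at most $\log(\ell+1)$. Hence

$$
\mathbb E\Delta_P(L)\ge\mathbb E_P\nu-\log9-\log(\ell+1).
$$

Subtracting this from (13) proves the claim. ∎

We can now state the main result.

**Theorem 2.** *Let $\ell\ge30$ and $k=\lceil\log(5\ell^3)\rceil$, and consider the $(k,\ell)$-sources.*

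*(a) Let link 1 be the phase link and link 2 any CQ channel. If $C_1+C_2>H(Z)+k$, an admissible test channel exists, and the sum is reconstructible.*

*(b) The sum is not reconstructible over any parallel CQ-MAC with $C_1+C_2<H(Z)+k$.*

*(c) On any parallel CQ-MAC, separation or measure-first codes can succeed only if*

$$
C_1+C_2\ge H(Z)+\ell-\log\big(36(\ell+1)\big).
$$

*This threshold is strictly larger than $H(Z)+k$. It is sharp up to the logarithmic term, since $(\ell,H(Z))\in\mathcal R_{\rm cl}$.*

*Proof.* For $\ell\ge30$,

$$
k+\log\big(36(\ell+1)\big)<\log\big(360\,\ell^3(\ell+1)\big)<\ell.
$$

This gives $k\le\ell$ and the strict comparison in (c). Part (b) and the bound in (c) follow from (7), (10) and Lemma 2. The pair $(\ell,H(Z))$ is achieved when sender 2 describes $B$ and both senders transmit Körner–Marton syndromes at rate $H(Z|B)=\ell$.

For (a), feed the phase link with $U$ and call its output $M$. Knowing $B$, the receiver can multiply $|i\rangle$ by $(-1)^{(U\oplus G\oplus F)_i}$ and relabel it as $|\alpha_i\rangle|\beta_i\rangle$. If $G$ and $F$ correspond to $y$ and $e$ in Definition 2, the resulting state is

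$$
\Big(2^{-k/2}\sum_\alpha(-1)^{y(\alpha)}|\alpha\rangle\Big)\otimes\Big(2^{-\ell/2}\sum_\beta(-1)^{\langle e,\beta\rangle}|\beta\rangle\Big).
$$

Measuring the second factor in the Hadamard basis reveals $e$, and hence $F$. So $H(Z|BM)=0$ and

$$
H(BZ|M)\le H(B)=H(Z)-\ell<C_2,
$$

where the last step uses $C_1=k+\ell$. Corollary 1 applies with $C_0=0$. ∎

**Remark 2 (size of the gain).** Fix $C_2=H(Z)-\ell+1$. Then a first link of capacity $\ell+O(\log\ell)$ suffices, whereas separation requires at least $2\ell-O(\log\ell)$. Since $H(Z)\ge D$, the saving is small relative to the total capacity.

**Remark 3 (noise).** Suppose that the phase link replaces its output by the maximally mixed state with probability $\eta$. By convexity, its capacity is at most $(1-\eta)(k+\ell)$. By Fano's inequality, $H(Z|BM)\le1+\eta\ell$. Adjoin to link 1 a channel of capacity $C_0=\eta\ell+2$, and take $C_2=H(B)+\eta\ell+2$. Corollary 1 applies, and the total capacity is at most $H(Z)+\eta\ell+k+4$. For every fixed $\eta<1$ and all large $\ell$, this is below the threshold in (c).

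## VI. Decoding Arbitrary Functions over CQ-MAC

The code of Sec. IV applies to any function $f$ of sources on arbitrary finite alphabets.

**Proposition 1.** *Take a test channel over any finite field, and redefine $A_3=V_1\oplus V_2$. If (3) and (4) hold for some $R_1,R_2,R_3\ge0$ and $H(f(S_1,S_2)|A_1A_2A_3YT)=0$, then $f$ is reconstructible.*

*Proof.* Repeat the proof of Theorem 1, with $g_3$ acting on $V_j^n$ alone. In Lemma 3, add a fourth variable $A_4=f(S_1,S_2)$, with a constant map and $R_4=0$. The conditional entropy for $J=\{4\}$ is zero. For any other $J$, it is at most the left side of (4) for $J\setminus\{4\}$. So the receiver also recovers $A_4^n$. ∎

Embeddings of the form $f=g(h_1(S_1)\oplus h_2(S_2))$, as used in [1] and [2], are obtained by appending $h_j(S_j)$ to $V_j$. The next example is a vanishing-error counterpart of the exponential separations in [21]–[24].

**Example 2.** Take $\ell=1$ in Definition 2, so that $D=2^{k+1}$. Let sender 1 observe $U$ and sender 2 observe $B$. Since $L\cap E=\{0\}$, the bit $f=\mathbb 1_{F\ne0}$ is a function of $(U,B)$. By the measurement in Theorem 2(a), it is reconstructible with the phase link, of capacity $\log D$, and any second link with $C_2>H(B)$.

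Now suppose that sender 1 sends a classical index, and give $B$ to the receiver for free. By the theorem of Orlitsky and Roche [28], the rate is at least the minimum of $I(U;M|B)$ over classical descriptions $M$ of $U$ for which $(M,B)$ determines $f$.

Let $u,u'$ be at Hamming distance $D/2$. Choose a bijection $\pi$ with $(\beta_i)_i=u\oplus u'$, and let $b=(\pi,u)$. Both $(u,b)$ and $(u',b)$ have positive probability, and $f$ differs on them. So no posterior law of $U$ given $M$ has two such strings in its support.

Frankl and Rödl [29] proved that, when $4$ divides $D$, a set with no two strings at distance $D/2$ contains at most a fraction $2^{-cD}$ of $\mathbb F_2^D$. Here $c>0$ is an absolute constant. Lemma 4 with $\theta=1/2$ now gives

$$
I(U;M|B)=\mathbb E\Delta(L+E)\ge\mathbb E\Delta(L)\ge-\log\big(2^{1-cD/3}+(D+1)e^{-D/16}\big)=\Omega(D).
$$

A separated scheme thus needs $\Omega(D/\log D)$ uses of this CQ-MAC per source letter, while one use suffices.

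## Appendix A. Simultaneous Decoding from Hash Values

The rate region in the following lemma is known; see Wilde [16, Sec. 8] and the references there. We prove the form we need, including zero rates, by the telescoping method of Cheng, Gao and Berta [17] and Colomer and Winter [18].

**Lemma 3.** *Take $n$ independent copies of a state with classical parts $A=(A_1,\dots,A_m)$ and quantum part $Y$. Let $g_1,\dots,g_m$ be random maps, independent of each other and of the state, with $\Pr[g_i(a_i)=g_i(a_i')]\le2^{-nR_i}$ for distinct sequences $a_i,a_i'$. Suppose that $H(A_J|A_{J^c}Y)\prec R_J:=\sum_{i\in J}R_i$ for all nonempty $J\subseteq[m]$. Then there are POVMs on $Y^n$, depending on the maps and on the values $g_i(A_i^n)$, that recover $A^n$ with expected error tending to zero.*

*Proof.* Write $a$ for a value of $A^n$, and $\omega_a$ for the corresponding state of $Y^n$ multiplied by the probability of $a$. Let $|\varphi_a\rangle$ purify $\omega_a$, using a common reference system, and put

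$$
\Theta(\varphi)=\sum_{a,a'}|a\rangle\langle a'|\otimes\operatorname{tr}_{Y^n}|\varphi_a\rangle\langle\varphi_{a'}|.
$$

Block $(a,a')$ has squared Hilbert–Schmidt norm $\operatorname{tr}(\omega_a\omega_{a'})$. Let $\mathcal P_i$ be the pinching by the value of $g_i(a_i)$, and $\mathcal D_i$ the pinching by the value of $a_i$. Put $\mathcal P=\prod_i\mathcal P_i$ and $\mathcal D=\prod_i\mathcal D_i$.

The states $\mathcal P\Theta(\varphi)$ and $\mathcal D\Theta(\varphi)$ have purifications $\sum_a|a\rangle|\varphi_a\rangle|g(a)\rangle$ and $\sum_a|a\rangle|\varphi_a\rangle|a\rangle$. In each, the purifying system consists of $Y^n$ and the last register. Let $\zeta=\|(\mathcal P-\mathcal D)\Theta(\varphi)\|_1$. By Uhlmann's theorem and the Fuchs–van de Graaf inequality, an isometry on the purifying system maps the first vector to one whose overlap with the second is at least $1-\zeta/2$. Applying it and measuring the last register decodes $a$ with error at most $\zeta$. It remains to show that $\mathbb E\zeta\to0$.

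Expand

$$
\mathcal P-\mathcal D=\sum_{J\ne\emptyset}\mathcal E_J,\qquad \mathcal E_J=\prod_{i\in J}(\mathcal P_i-\mathcal D_i)\prod_{i\notin J}\mathcal D_i.
$$

The map $\mathcal E_J$ keeps the blocks for which $a,a'$ have equal hash values and differ in exactly the components in $J$. It increases trace norms by a factor of at most $2^m$. If $H(A_J|A_{J^c}Y)=0$, the states $\omega_a,\omega_{a'}$ of every such block are orthogonal, and $\mathcal E_J\Theta(\varphi)=0$.

Otherwise, fix $\delta>0$. Let $P_a$ be the spectral projector of $\omega_a$ for eigenvalues at least $2^{-n(H(AY)+\delta)}$. Put $\bar\omega_b=\sum_{a:a_{J^c}=b}\omega_a$, and let $Q_b$ be its spectral projector for eigenvalues at most $2^{-n(H(A_{J^c}Y)-\delta)}$. Define $|\tilde\varphi_a\rangle=Q_{a_{J^c}}P_a|\varphi_a\rangle$. The law of large numbers gives $\sum_a\|\varphi_a-\tilde\varphi_a\|^2\to0$, so $\|\Theta(\varphi)-\Theta(\tilde\varphi)\|_1\to0$.

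The rank of $\mathcal E_J\Theta(\tilde\varphi)$ is at most $\sum_a\operatorname{rank}P_a\le2^{n(H(AY)+\delta)}$. Since $P_a\omega_aP_a\le\omega_a$,

$$
\mathbb E\|\mathcal E_J\Theta(\tilde\varphi)\|_2^2\le2^{-nR_J}\sum_b\operatorname{tr}\big[(Q_b\bar\omega_bQ_b)^2\big]\le2^{-n(R_J+H(A_{J^c}Y)-\delta)}.
$$

By Cauchy–Schwarz,

$$
\mathbb E\|\mathcal E_J\Theta(\tilde\varphi)\|_1\le2^{-\frac n2(R_J-H(A_J|A_{J^c}Y)-2\delta)},
$$

which tends to zero for small $\delta$. Summing over $J$ completes the proof. ∎

## Appendix B. Entropy of Small Sets within Random Cosets

**Lemma 4.** *Let $L$ be as in Definition 2, and let $\Delta_P$ be as in (12). If the support of $P$ contains at most a fraction $\mu$ of $\mathbb F_2^D$, then for $0<\theta\le1$,*

$$
\mathbb E\Delta_P(L)\ge-\log\Big(2\mu^{\frac{1-\theta}{1+\theta}}+(D+1)e^{-\theta^22^k/2}\Big).
$$

*Proof.* Norms and Fourier coefficients refer to the uniform measure on $\mathbb F_2^D$. Put $h=\sqrt{2^DP}$, so that $\|h\|_2=1$. Shannon entropy is at most Rényi entropy of order $1/2$. Applying this within each coset, and then using Jensen's inequality, gives

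$$
H_P(U|U+L)\le\log\sum_u\sum_{v\in L}\sqrt{P(u)P(u\oplus v)}=\dim L+\log\sum_{s\in L^\perp}\hat h(s)^2.
$$

Let $\lambda_w$ be the probability that a fixed vector of weight $w$ lies in $L^\perp$. A second use of Jensen's inequality yields

$$
\mathbb E\Delta_P(L)\ge-\log\sum_s\lambda_{|s|}\hat h(s)^2. \tag{14}
$$

The labels $\alpha_i$ split $[D]$ into $r=2^k$ random blocks of the even size $N=2^\ell$. A vector lies in $L^\perp$ exactly when its weight in every block is even. Thus $\lambda_0=1$, $\lambda_w=\lambda_{D-w}$, and $\lambda_w=0$ for odd $w$. For the remaining $w\le D/2$, there are two cases.

*Case $0<w\le\theta^2r$.* The support must admit a pairing in which each pair lies in one block. There are $(w-1)!!\le(w/2)^{w/2}$ pairings. Fix one, and reveal the images under $\Pi$ pair by pair. The second point of a pair has more than $D/2$ available positions, and fewer than $N$ of them are in its partner's block. Hence

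$$
\lambda_w\le(w/2)^{w/2}(2/r)^{w/2}\le\theta^w.
$$

*Case $\theta^2r<w\le D/2$.* A vector of independent Bernoulli$(w/D)$ bits has weight $w$ with probability at least $1/(D+1)$, and is then uniform among vectors of that weight. Without this conditioning, its blocks are independent. Each has even weight with probability

$$
\frac{1+(1-2w/D)^N}{2}\le\frac{1+e^{-2\theta^2}}2=e^{-\theta^2}\cosh(\theta^2)\le e^{-\theta^2/2}.
$$

Hence $\lambda_w\le(D+1)e^{-\theta^2r/2}$.

Combining the cases, for every $w$,

$$
\lambda_w\le\theta^w+\theta^{D-w}+(D+1)e^{-\theta^2r/2}. \tag{15}
$$

Bonami's hypercontractive inequality [30, Ch. 9] states that $\sum_s\theta^{|s|}\hat h(s)^2\le\|h\|_{1+\theta}^2$. By Hölder's inequality, the right side is at most $\mu^{(1-\theta)/(1+\theta)}$. Applying the same bound to $(-1)^{|u|}h(u)$ controls $\sum_s\theta^{D-|s|}\hat h(s)^2$. Substituting (15) into (14) proves the lemma. ∎
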